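\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\Ph}{\hat{P}_{X_1^n}}

\title{Exchangeability one letter at a time:\\
A short proof of a finite de Finetti theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We review the known routes to finite de Finetti bounds in relative entropy,
and then give a short proof of a theorem of Gavalakis and Kontoyiannis.
For $n$ exchangeable random variables on a finite alphabet, the theorem bounds
the relative entropy between the law of the first $k\leq(n/100)^{1/3}$ of them
and the mixture of product laws directed by their type. The proof swaps two
coordinates to obtain a one-letter inequality, and applies that inequality
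$k$ times. It needs no auxiliary random variables, enumeration or convexity.
The simplest earlier proof known to us, the collision argument of Freedman
and of Song, Attiah and Yu, is also very short, and the resulting bound is
already implied by theirs. Our saving over that argument is a modest one, in
ingredients rather than in length. The same swap also yields a refinement that
contains both the collision bound and Stam's bound.
\end{abstract}

\section{Exchangeability and relative entropy}

In the 1930s de Finetti~\cite{definetti} discovered that an infinite binary
sequence whose law is invariant under finite permutations is a mixture of
independent and identically distributed (i.i.d.) sequences. For finite
sequences this fails. But in 1977 Diaconis~\cite{diaconis} showed that it
remains approximately true for a short initial segment, and in 1980 Diaconis
and Freedman~\cite{DF} found the sharp rates in total variation.

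This section describes the corresponding work in relative entropy, with
attention to what each proof uses. Section~\ref{sec:main} contains the
theorem and its proof.

Throughout, $A$ is a finite alphabet of size $m$, and
$X_1^n=(X_1,\ldots,X_n)$ is an \emph{exchangeable} vector in $A^n$: permuting
its coordinates does not change its law. We write $P_k$ for the probability
mass function (PMF) of $X_1^k$. The \emph{type} of $X_1^n$ is the random PMF
$\Ph(a)=\frac1n\#\{j:X_j=a\}$. Its finitely many possible values are called
\emph{$n$-types}, and its law is denoted by $\mu$. The mixture of interest is,
\[
M_{\mu,k}(a_1^k)=\sum_Q\mu(Q)\,Q^k(a_1^k),
\qquad Q^k(a_1^k)=\prod_{i=1}^kQ(a_i),
\]
where the sum is over $n$-types. The \emph{relative entropy} between two PMFs
is $D(P\|P')=\sum_{x:P(x)>0}P(x)\log[P(x)/P'(x)]$, with natural logarithms.

\smallskip\noindent
{\bf Information-theoretic proofs. }
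In 2021 Gavalakis and Kontoyiannis~\cite{GK1} obtained the bound
$5k^2(\log n)/(n-k)$ for binary variables and $k<n$, by estimating conditional
entropies. The following year they treated all finite alphabets~\cite{GK2},
in the theorem that concerns us here. That proof cuts $X_1^n$ into blocks of
length $k$ and follows the proof of the Gibbs conditioning principle. It uses
the method of types, a second-moment construction of a block type, a
continuity estimate for entropy, and the Pythagorean property of relative
entropy. Berta, Gavalakis and Kontoyiannis~\cite{BGK} later gave a shorter
argument based on mutual information, but for a different mixing measure.

\smallskip\noindent
{\bf Sampling and collisions. }
Conditionally on the type, $X_1^k$ is a sample drawn without replacement.
Johnson, Gavalakis and Kontoyiannis~\cite{JGK} combined this fact with
convexity and a 1978 sampling bound of Stam~\cite{stam} to show that, for
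$n\geq2$ and $k\leq n$,
\begin{equation}\label{eq:stam}
D(P_k\|M_{\mu,k})\leq\frac{(m-1)k(k-1)}{2(n-1)(n-k+1)}.
\end{equation}

The simplest earlier route that we know is the \emph{collision argument}.
It goes back to Freedman~\cite{freedman}, was applied to relative entropy by
Song, Attiah and Yu~\cite{SAY}, and was extended to general spaces by
Gavalakis, Johnson and Kontoyiannis~\cite[Theorem~7.2]{GJK}. One introduces
i.i.d.\ uniform indices $W_1,\ldots,W_k$ in $\{1,\ldots,n\}$, independent of
$X_1^n$, and checks that $(X_{W_1},\ldots,X_{W_k})$ has law $M_{\mu,k}$. One
then counts the index vectors without repetitions, each of which contributes
a copy of $P_k$. This gives,
\begin{equation}\label{eq:collision}
P_k\leq\frac{n^k(n-k)!}{n!}\,M_{\mu,k},
\qquad\text{hence}\qquad
D(P_k\|M_{\mu,k})\leq\log\frac{n^k(n-k)!}{n!}.
\end{equation}
Finally, the factorials are estimated as in the birthday problem, giving the
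bound $-\log(1-k(k-1)/(2n))$ when $k(k-1)<2n$.

\smallskip\noindent
{\bf Further connections. }
Stam's bound was refined by Harremo\"es and Mat\'u\v{s}~\cite{HM}. Bounds on
ratios of PMFs, such as the one in~\eqref{eq:collision}, were studied as an
approximation tool by D\"umbgen, Samworth and Wellner~\cite{DSW}. Recently Ye,
Bergh and Datta~\cite{YBD} proved classical and quantum de Finetti theorems of
this pointwise kind, with error of order $k/n$ in fixed dimension, where the
mixing measure is not required to be $\mu$.

\section{One-letter proof of a finite de Finetti theorem}
\label{sec:main}

The theorem of~\cite{GK2} is the bound $D(P_k\|M_{\mu,k})\leq\epsilon(n,k)$
for $1\leq k\leq(n/100)^{1/3}$. We prove it in the following form.

\begin{theorem}[Finite de Finetti theorem]\label{thm}
Let $X_1^n$ be exchangeable with values in an alphabet of finite size $m$, and
let $\mu$ be the law of its type. For every $1\leq k\leq n$,
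\begin{equation}\label{eq:simple}
D(P_k\|M_{\mu,k})\leq\frac{k(k-1)}{n-k+1}.
\end{equation}
If $1\leq k\leq\sqrt n/10$, and in particular if $1\leq k\leq(n/100)^{1/3}$,
then,
\begin{equation}\label{eq:GK}
D(P_k\|M_{\mu,k})\leq\epsilon(n,k):=
2\delta+ke^{-\frac nk\delta}\Big(\frac nk+1\Big)^{2m^k}\log n,
\end{equation}
where
$\alpha=\big[\frac{2k}{\sqrt n}\big(\frac{1+2k}{\sqrt n}+1\big)\big]^{1/2}$
and $\delta=\alpha\log(m^k/\alpha)$.
\end{theorem}

\noindent
We first comment on the statement and on the origins of the argument.
\begin{enumerate}
\item
The mixing measure and the constants in~\eqref{eq:GK} are exactly those
of~\cite{GK2}. The proof there is written for $n$ a multiple of $k$. No such
restriction is needed here, and the second term of $\epsilon(n,k)$ turns out
to be superfluous.

\item
Compared with the collision argument, the proof below dispenses with the
auxiliary indices, the representation of $M_{\mu,k}$ by resampling, the count
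of index vectors, and the estimate of the factorials. In their place it has
one inequality about a single letter, applied $k$ times. This is the sense in
which it is simpler, and the margin is small. The two proofs are of similar
length, and both pass through pointwise domination of $P_k$ by $M_{\mu,k}$.
We do not claim a new principle or a decisive simplification of that argument.
Nor is~\eqref{eq:simple} new, since it follows from~\eqref{eq:collision}.

\item
The idea of deducing the theorem from pointwise domination is that
of~\cite{SAY}. Analysing an urn one draw at a time is classical. Indeed,
essentially the estimate~\eqref{eq:iterate} below appears inside the proof of
\cite[Lemma~1]{GK2}, for sampling without replacement, as one input to a
second-moment calculation. The point here is that this estimate follows
directly from a swap, and that it makes the rest of that proof unnecessary.

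\item
De Finetti's theorem for an infinite exchangeable sequence in $A$ follows at
once. Let $\bar\mu$ be a weak subsequential limit of the laws $\mu=\mu_n$ on
the compact simplex of PMFs. Lemma~\ref{lem:dom} below gives
$P_k\leq\int Q^k\,d\bar\mu(Q)$ for each $k$, and equality holds because both
sides are PMFs.
\end{enumerate}

\noindent
{\sc Outline of the argument. }

\emph{Step 1}: Reveal the type $Q$, and then the letters one by one. At each of
the first $k$ steps, at least $n-k+1$ positions are still hidden. They are all
equally likely to hold a given letter $a$, and at most $nQ(a)$ of them do. So
the next letter is $a$ with probability at most $nQ(a)/(n-k+1)$.

\emph{Step 2}: Each letter therefore adds at most $\log[n/(n-k+1)]$ to the log
of the likelihood ratio against $Q^k$. This bound does not depend on $Q$, so it
survives averaging over the type.

\subsection{Proof}

The first lemma is the whole probabilistic content of the theorem.

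\begin{lemma}\label{lem:dom}
Let $1\leq k\leq n$ and $c=n/(n-k+1)$. Then
$P_k(a_1^k)\leq c^kM_{\mu,k}(a_1^k)$ for all $a_1^k\in A^k$.
\end{lemma}

\begin{proof}
Fix $a_1^k$ and an $n$-type $Q$. Put $B_0=\{\Ph=Q\}$, and
$B_i=B_{i-1}\cap\{X_i=a_i\}$ for $1\leq i\leq k$. For $j\geq i$, swapping $X_i$
and $X_j$ changes neither the law of $X_1^n$ nor the event $B_{i-1}$, so
$\Pp(B_i)=\Pp(B_{i-1}\cap\{X_j=a_i\})$. Summing over $j=i,\ldots,n$,
\begin{equation}\label{eq:swap}
(n-i+1)\,\Pp(B_i)
=\E\big[\IND_{B_{i-1}}\,\#\{j\geq i:X_j=a_i\}\big]
\leq nQ(a_i)\,\Pp(B_{i-1}),
\end{equation}
because on $B_{i-1}$ the whole string contains $a_i$ exactly $nQ(a_i)$ times.
Thus $\Pp(B_i)\leq c\,Q(a_i)\Pp(B_{i-1})$ for $i=1,\ldots,k$, and so,
\begin{equation}\label{eq:iterate}
\Pp(\Ph=Q,\,X_1^k=a_1^k)=\Pp(B_k)\leq c^k\,Q^k(a_1^k)\,\mu(Q).
\end{equation}
Now sum over $Q$.
\end{proof}

Lemma~\ref{lem:dom} gives~\eqref{eq:simple}, since,
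\[
D(P_k\|M_{\mu,k})\leq k\log c\leq k(c-1)=\frac{k(k-1)}{n-k+1}.
\]
It only remains to compare this with the constants in~\eqref{eq:GK}.

\begin{lemma}\label{lem:const}
If $1\leq k\leq\sqrt n/10$, then $k(k-1)/(n-k+1)\leq2\delta$.
\end{lemma}

\begin{proof}
Let $t=k/\sqrt n\leq1/10$. Then $2t\leq\alpha^2\leq2t(1+3t)\leq0.26<1/e$.
Since also $k\leq n/2$ and $m\geq1$,
\[
\frac{k(k-1)}{n-k+1}\leq2t^2\leq2t\leq\alpha^2\leq\alpha
\leq\alpha\log\frac1{\alpha^2}\leq2\delta.
\qedhere
\]
\end{proof}

The second term of $\epsilon(n,k)$ is nonnegative, and
$1\leq k\leq(n/100)^{1/3}$ implies $k^2\leq k^3\leq n/100$. So~\eqref{eq:simple}
and Lemma~\ref{lem:const} give~\eqref{eq:GK} in both stated ranges, and
Theorem~\ref{thm} is proved.

\subsection{A refinement}

This subsection is not needed for Theorem~\ref{thm}. It shows that keeping the
equality in~\eqref{eq:swap} also recovers the rate $k^2/n^2$ of~\eqref{eq:stam},
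which the collision argument does not give.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm}, let $n\geq2$, and let $s$ be the expected
number of distinct letters in $X_1^n$. For every $1\leq k\leq n$,
\begin{equation}\label{eq:refined}
D(P_k\|M_{\mu,k})\leq
\sum_{i=1}^k\log\Big(1+\frac{(s-1)(i-1)}{(n-1)(n-i+1)}\Big).
\end{equation}
\end{proposition}

\noindent
Using $s\leq n$ in~\eqref{eq:refined} gives the relative entropy bound
in~\eqref{eq:collision}. Using $s\leq m$ and $\log(1+x)\leq x$
gives~\eqref{eq:stam}. The reduction to a fixed type in the proof is the one
used in~\cite{JGK}, and the remaining estimate is a variant of Stam's
bound~\cite{stam}.

\begin{proof}
Let $N_i=\#\{j:X_j=X_i\}$ and $R_i=\#\{j\geq i:X_j=X_i\}$. On $B_{i-1}$, the
count in~\eqref{eq:swap} equals the constant $r_i=nQ(a_i)-\#\{j<i:a_j=a_i\}$,
so $(n-i+1)\Pp(B_i)=r_i\Pp(B_{i-1})$. On $B_k$ we have $R_i=r_i$ and
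$N_i=nQ(a_i)$ for $i\leq k$. Hence, on any $B_k$ of positive probability,
\[
\frac{\Pp(B_k)}{\mu(Q)Q^k(a_1^k)}=\prod_{i=1}^k\frac{n}{n-i+1}\,\frac{R_i}{N_i}.
\]
The log-sum inequality~\cite[Theorem~2.7.1]{CT} states that
$(\sum u_Q)\log(\sum u_Q/\sum v_Q)\leq\sum u_Q\log(u_Q/v_Q)$ for nonnegative
$u_Q,v_Q$. Apply it with $u_Q=\Pp(B_k)$ and $v_Q=\mu(Q)Q^k(a_1^k)$, sum over
$a_1^k$, and then use Jensen's inequality:
\begin{equation}\label{eq:jensen}
D(P_k\|M_{\mu,k})
\leq\sum_{i=1}^k\E\log\Big(\frac{n}{n-i+1}\,\frac{R_i}{N_i}\Big)
\leq\sum_{i=1}^k\log\Big(\frac{n}{n-i+1}\,\E\frac{R_i}{N_i}\Big).
\end{equation}
For fixed $i$, the $n$ numbers $w_j=\E[\IND_{\{X_j=X_i\}}/N_i]$ add up to one.
Since $\sum_{l=1}^n1/N_l$ is the number of distinct letters, exchangeability
gives $w_i=s/n$. It also shows that the other $w_j$ are all equal, hence equal
to $(n-s)/(n(n-1))$. Therefore,
\[
\E\frac{R_i}{N_i}=1-\sum_{j<i}w_j=1-\frac{(i-1)(n-s)}{n(n-1)},
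\]
and substituting this in~\eqref{eq:jensen} gives~\eqref{eq:refined}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGK}
M.~Berta, L.~Gavalakis, and I.~Kontoyiannis.
A third information-theoretic approach to finite de Finetti theorems.
arXiv:2304.05360, 2023.

\bibitem{CT}
T.M. Cover and J.A. Thomas.
\emph{Elements of information theory}. Wiley, second edition, 2006.

\bibitem{definetti}
B.~de Finetti.
La pr\'evision: ses lois logiques, ses sources subjectives.
\emph{Ann. Inst. Henri Poincar\'e}, 7(1):1--68, 1937.

\bibitem{diaconis}
P.~Diaconis.
Finite forms of de Finetti's theorem on exchangeability.
\emph{Synthese}, 36(2):271--281, 1977.

\bibitem{DF}
P.~Diaconis and D.A. Freedman.
Finite exchangeable sequences.
\emph{Ann. Probab.}, 8(4):745--764, 1980.

\bibitem{DSW}
L.~D\"umbgen, R.J. Samworth, and J.A. Wellner.
Bounding distributional errors via density ratios.
arXiv:1905.03009, 2019.

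\bibitem{freedman}
D.A. Freedman.
A remark on the difference between sampling with and without replacement.
\emph{J. Amer. Statist. Assoc.}, 72(359):681, 1977.

\bibitem{GJK}
L.~Gavalakis, O.~Johnson, and I.~Kontoyiannis.
Finite de Finetti bounds in relative entropy.
arXiv:2407.12921, 2024.

\bibitem{GK1}
L.~Gavalakis and I.~Kontoyiannis.
An information-theoretic proof of a finite de Finetti theorem.
\emph{Electron. Comm. Probab.}, 26:1--5, 2021.

\bibitem{GK2}
L.~Gavalakis and I.~Kontoyiannis.
Information in probability: Another information-theoretic proof of a finite
de Finetti theorem.
arXiv:2204.05033, 2022. Also in \emph{Mathematics Going Forward}, Lecture Notes
in Mathematics 2313, Springer, 2023.

\bibitem{HM}
P.~Harremo\"es and F.~Mat\'u\v{s}.
Bounds on the information divergence for hypergeometric distributions.
\emph{Kybernetika}, 56(6):1111--1132, 2020.

\bibitem{JGK}
O.~Johnson, L.~Gavalakis, and I.~Kontoyiannis.
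Relative entropy bounds for sampling with and without replacement.
arXiv:2404.06632, 2024.

\bibitem{SAY}
R.~Song, K.M. Attiah, and W.~Yu.
Coded downlink massive random access and a finite de Finetti theorem.
arXiv:2405.08301, 2024.

\bibitem{stam}
A.J. Stam.
Distance between sampling with and without replacement.
\emph{Statistica Neerlandica}, 32(2):81--91, 1978.

\bibitem{YBD}
L.~Ye, B.~Bergh, and N.~Datta.
Quantum de Finetti theorems for states and channels in any distance measure.
arXiv:2609.40343, 2026.

\end{thebibliography}

\end{document}
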